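# Excess-Distortion Exponents and the Value of Decoder Memory in Successive Refinement with Causal Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-user successive refinement of a finite memoryless source with causal decoder side information, the rate-distortion region is attained by decoders that forget all past side information. We ask how much remembering it can improve the exponent of the joint excess-distortion probability. We show that memory multiplies the exponent by at most $2k$, and that this constant is best possible for every $k$. In particular, memory can come arbitrarily close to doubling the exponent in the single-user problem of Weissman and El Gamal. The proof rests on an exponent formula in which the Chernoff parameter is replaced by a nonnegative martingale. The formula is an upper bound for every source. It is exact if the decoders also observe past source symbols, or if the support graph of each side information channel has no cycle, as for erasure channels and the Z-channel. For one user and any finite side information channel, we also determine the exponent near each nondegenerate interior point of the rate-distortion curve, where memory gives no gain.

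## I. Introduction

We study successive refinement for $k$ users whose side information arrives causally. A source block $X^n$ is encoded into messages $S_1,\dots,S_k$. User $j$ receives the first $j$ messages and must reproduce $X_i$ after seeing only the first $i$ symbols of a private sequence $Y_j^n$. The code fails if some user exceeds its distortion level.

Weissman and El Gamal [1] found the rate-distortion function for $k=1$, and Maor and Merhav [2] found the region for $k=2$. Zhou and Hero [3] treated general $k$ and proved an exponential strong converse. The model lets a decoder use all of its past side information, yet the codes that attain the region use only the current symbol. We call such decoders *instantaneous*. This paper asks whether the discarded symbols can make failures rarer, and by how much.

### A. Related Works

Without side information, the excess-distortion exponent is due to Marton [4] for one user and to Kanlis and Narayan [5] for successive refinement. The closest result to ours is the exponent for noisy sources of Weissman and Merhav [6]. If a map from side information symbols to reproductions is viewed as a reproduction letter, their result covers one user with an instantaneous decoder. We claim no novelty for that case. For decoders with memory, Zhou and Hero [3] remark that a change of measure gives an upper bound on the exponent. We know of no matching bound, and of no earlier comparison of the two kinds of decoders.

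Decoders that observe past source symbols were studied in [7], [8]. Merhav and Kontoyiannis [9] showed that finite memory does not improve the exponent of fixed-rate zero-delay codes. For noncausal side information, Kelly and Wagner [10] bounded the excess-distortion exponent, while the strong converse exponent and second-order asymptotics were obtained in [11] and [12].

We borrow three ideas from other areas.

- Optimization over martingales is familiar from games with incomplete information [13], [14].
- Regularized potentials are standard in online learning [15].
- Switching between safe and risky behavior underlies the timid/bold feedback codes of Wagner, Shende and Altuğ [16], which improve the second-order channel coding rate. Our example combines it with the gambler's practice of raising the stake after a loss.

### B. Main Contribution and Challenges

Our main result is that the supremum, over all finite problems with $k$ users, of the ratio between the exponents with and without memory is exactly $2k$. To prove it, we determine the exponent when the decoders also see past source symbols. We then show that this extra information is unnecessary when the side information channels have acyclic support.

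The main difficulty is in the converse. Against an instantaneous decoder, a single exponential tilt of the side information channel suffices. A decoder with memory can detect the tilt and respond, so the tilt must adapt to the distortion incurred so far. It must do so without revealing future source symbols, since that would invalidate the rate constraint. A second difficulty is to show that $2k$ can be approached. This requires a problem whose $k$ rate constraints and $k$ distortion constraints force every good code to use $2k$ different modes.

## II. Problem Formulation and Existing Results

### Notation

All alphabets are finite and logarithms are natural. We write $[k]=\{1,\dots,k\}$, $W^j=(W_1,\dots,W_j)$, $a^+=\max(a,0)$ and $\langle\pi,f\rangle=\sum_x\pi(x)f(x)$. Relative entropy is denoted by $\mathrm{KL}$. A scalar added to a vector is added to each coordinate. For a nondecreasing function $F$ of $(R,D)$, put $F^\downarrow(R,D)=\lim_{\delta\downarrow0}F(R+\delta,D+\delta)$.

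### A. Problem Formulation

The tuples $(X_i,Y_{1,i},\dots,Y_{k,i})$ are i.i.d. The law $P$ of $X$ has full support, and $P_j(y|x)$ is the channel from $X$ to $Y_j$. User $j$ has a distortion measure $d_j:\mathcal X\times\hat{\mathcal X}_j\to[0,\bar d]$ and a level $D_j\ge0$. Rates are cumulative, with $0\le R_1\le\dots\le R_k$. We write $R$ and $D$ for the two vectors.

**Definition 1.** An $(n,R)$-code has messages $S_j=f_j(X^n)\in[M_j]$ with $M_1\cdots M_j\le e^{nR_j}$ for all $j$. Its decoders are called

- *instantaneous* (ins) if $\hat X_{j,i}=\phi_{j,i}(S^j,Y_{j,i})$;
- *causal* (c) if $\hat X_{j,i}=\phi_{j,i}(S^j,Y_{j,1},\dots,Y_{j,i})$;
- *feedforward* (ff) if $\hat X_{j,i}=\phi_{j,i}(S^j,Y_{j,1},\dots,Y_{j,i},X^{i-1})$.

Causal decoders are those of [1]–[3]. For each class $\bullet$, let $\mathrm P_{\rm e}^\bullet(n,R,D)$ be the minimum over $(n,R)$-codes of
$$\Pr\Big\{\frac1n\sum_{i=1}^n d_j(X_i,\hat X_{j,i})>D_j\text{ for some }j\Big\}.$$

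**Definition 2.** The excess-distortion exponent is
$$E^\bullet(R,D)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}-\frac1n\log \mathrm P_{\rm e}^\bullet(n,R+\delta,D+\delta).$$

The vanishing slack only fixes the value at discontinuities. All our results also hold with $\limsup$ in place of $\liminf$. Clearly $E^{\rm ins}\le E^{\rm c}\le E^{\rm ff}$.

### B. Existing Results

In terms of cumulative rates, the known results read as follows.

**Theorem 1** ([1]–[3]). *The rate-distortion region for causal decoders consists of the pairs $(R,D)$ for which there are a Markov chain $W^k-X-Y^k$ and maps $\phi_j$ with*
$$I(X;W^j)\le R_j,\qquad \mathbb E\,d_j(X,\phi_j(W^j,Y_j))\le D_j,\qquad j\in[k].$$
*Outside this region, the probability that all users meet their levels decays exponentially.*

The maps $\phi_j$ use one side information symbol, so instantaneous decoders have the same region. Our proofs do not use Theorem 1.

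## III. Main Results

### A. Preliminaries

A *strategy* of user $j$ is a map $u:\mathcal Y_j\to\hat{\mathcal X}_j$. For $\lambda\ge0$ and a law $\tau$ of $(X,W^k)$, define
$$\Lambda_j(\lambda;x,u)=\log\sum_yP_j(y|x)e^{\lambda d_j(x,u(y))},$$
$$\Gamma_j(\lambda;\tau)=\sum_{w^j}\min_u\sum_x\tau(x,w^j)\Lambda_j(\lambda;x,u).\tag{1}$$
Each $\Lambda_j$ is convex in $\lambda$ and lies in $[0,\lambda\bar d]$. Hence $\Gamma_j\in[0,\lambda\bar d]$, and
$$\Gamma_j(\lambda;\tau)/\lambda\text{ is nondecreasing in }\lambda,\qquad|\Gamma_j(\lambda;\tau)-\Gamma_j(\lambda;\tau')|\le\lambda\bar d\,\|\tau-\tau'\|_1.\tag{2}$$
Because of the minimum in (1), $\Gamma_j$ need not be convex in $\lambda$.

Let $Q^m=(Q_1,\dots,Q_m)$ be laws on $\mathcal X$. A *schedule* for $(Q^m,R)$ is a sequence $\tau^m$ of laws of $(X,W^k)$, on arbitrary finite auxiliary alphabets, such that $\tau_t$ has $X$-marginal $Q_t$ and
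$$\frac1m\sum_{t=1}^mI_{\tau_t}(X;W^j)\le R_j,\qquad j\in[k].$$
Throughout, a *multiplier martingale* is a martingale $(\lambda_1,\dots,\lambda_m)$ that takes finitely many values, all nonnegative. Its first term may be random. Define
$$J_j(\tau^m,D_j)=\sup_{\text{multiplier martingales}}\ \frac1m\sum_{t=1}^m\mathbb E\big[\lambda_tD_j-\Gamma_j(\lambda_t;\tau_t)\big].\tag{3}$$
We call the expression under the supremum the *value* of the martingale. Finally, let
$$V_m(Q^m;R,D)=\sup_{\text{schedules}}\ \min_{j\in[k]}J_j(\tau^m,D_j),$$
$$F_m(R,D)=\inf_{Q^m}\Big[\frac1m\sum_{t=1}^m\mathrm{KL}(Q_t\|P)+V_m(Q^m;R,D)\Big],\qquad F=\sup_mF_m.\tag{4}$$
These functions take values in $[0,\infty]$ and are nondecreasing in $(R,D)$. For $m=1$, (3) is the Chernoff exponent $\sup_{\lambda\ge0}[\lambda D_j-\Gamma_j(\lambda;\tau)]$.

The side information is *acyclic* if, for each $j$, the bipartite graph with edges $\{(x,y):P_j(y|x)>0\}$ has no cycle. Erasure channels, the Z-channel and deterministic channels have this property.

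### B. Main Results

**Theorem 2.** *For every source and every $(R,D)$,*
$$E^{\rm ins}=F_1^\downarrow,\qquad E^{\rm c}\le E^{\rm ff}=F^\downarrow.$$
*If the side information is acyclic, then $E^{\rm c}=F^\downarrow$.*

**Theorem 3.** *Let $k\ge1$.*

*(i) For every source and every $(R,D)$, we have $E^{\rm c}\le E^{\rm ff}\le2k\,E^{\rm ins}$.*

*(ii) For every $\varepsilon>0$, there are a $k$-user problem with acyclic side information and a pair $(R,D)$ such that $0<E^{\rm ins}<\infty$ and $E^{\rm c}\ge(2k-\varepsilon)E^{\rm ins}$.*

For $k=1$, the distortion-rate function of [1] is
$$\mathsf D(R)=\min\{\mathbb E\,d(X,U(Y)):\ U-X-Y,\ I(X;U)\le R\},$$
where $U$ is a random strategy.

**Theorem 4.** *Let $k=1$, $R_0>0$ and $D_0=\mathsf D(R_0)>\mathsf D(\infty)$. Suppose every minimizer at $R_0$ satisfies $\mathbb E\operatorname{Var}[d(X,U(Y))\mid X,U]>0$. Then $E^{\rm ins}=E^{\rm c}=E^{\rm ff}=F_1^\downarrow$ in a neighborhood of $(R_0,D_0)$.*

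The theorems are proved in Sections IV, V and VI. We add three comments.

First, $m$ counts time segments, not source letters. Every term in (4) involves a single source symbol. Lemmas 5 and 6 bound the loss from using a finite $m$.

Second, memory helps only through the nonconvexity of $\Gamma_j$. If every $\Gamma_j(\cdot;\tau)$ is convex, Jensen's inequality makes constant martingales optimal. Taking equal $Q_t$ and including $t$ in $W_1$ then gives $F=F_1$. This covers Hamming distortion with side information erased with probability $p$, where $\Gamma_j$ is a nonnegative multiple of $\log(1-p+pe^\lambda)$.

Third, for general channels with cycles and outside the range of Theorem 4, we do not determine $E^{\rm c}$. We show only that it lies between $F_1^\downarrow$ and $F^\downarrow\le2kF_1^\downarrow$.

## IV. Proof of the Exponent Formulas (Theorem 2)

### A. Preliminaries

Divide $[n]$ into $m$ consecutive blocks. We write the proofs for blocks of length $n/m$. When $m$ does not divide $n$, lengths differing by one change the normalized estimates by $o(1)$. Put $\Delta(Q^m)=\frac1m\sum_t\mathrm{KL}(Q_t\|P)$. For the user under consideration, let $s_t$ be its total distortion in the first $t$ blocks, divided by $n$.

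**Lemma 5.** *For all $m$ and $\delta>0$,*
$$\liminf_n-\tfrac1n\log\mathrm P^{\rm ff}_{\rm e}(n,R+\delta,D)\ge F_m(R,D).$$
*The same holds for causal decoders if the side information is acyclic, and for instantaneous decoders if $m=1$.*

**Lemma 6.** *Let $\delta>0$. If $m\delta^2>\bar d^2$, then*
$$\limsup_n-\tfrac1n\log\mathrm P^{\rm ff}_{\rm e}(n,R,D)\le\frac{F_m(R,D+\delta)}{1-\bar d^2/(m\delta^2)}.$$
*Moreover, $\limsup_n-\frac1n\log\mathrm P^{\rm ins}_{\rm e}(n,R,D)\le F_1(R,D+\delta)$ for every $\delta>0$.*

Theorem 2 follows by applying the lemmas at $(R+\delta,D+\delta)$. For the claims about $F$, take the supremum over $m$ in Lemma 5 and let $m\to\infty$ in Lemma 6. Then let $\delta\downarrow0$.

### B. Proof of Lemma 5

*Encoding.* Fix $A<F_m(R,D)$. For each $Q^m$, choose a schedule and $k$ multiplier martingales whose values $\hat J_j$ satisfy $\Delta(Q^m)+\min_j\hat J_j>A$. With the test channels and martingales fixed, all these quantities are continuous in $Q^m$. By compactness, finitely many choices serve all $Q^m$ at rates $R+\delta/2$.

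The encoder takes $Q^m$ to be the block types of $x^n$ and rounds the corresponding schedule to joint types $\tau_t$ with these marginals. Rates and values change by $o(1)$, uniformly.

We use the conditional type covering lemma [17], [5]. Given $w^{j-1}$ in block $t$, there is a list of at most $\exp\{\frac nmI_{\tau_t}(X;W_j|W^{j-1})+O(\log n)\}$ words $w_j$ with the following property. Every source block having the prescribed joint type with $w^{j-1}$ has the prescribed joint type with $(w^{j-1},w_j)$ for some listed word.

Write the block types, followed by the list indices of layers $1,\dots,k$, as one binary string, padded if necessary. Let $S^j$ be its first $\lfloor n(R_j+\delta)/\log2\rfloor$ bits. For large $n$, user $j$ recovers the types and the first $j$ layers.

*Decoding.* Fix $j$ and abbreviate $\Gamma_t=\Gamma_j(\cdot;\tau_t)$. Represent the martingale of user $j$ by its tree of histories. For a node $a$ of depth $t$, let $\lambda(a)$ be the current term, with the mean assigned to the root, and put
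$$\Phi(a,s)=\lambda(a)(D_j-s)-\frac1m\mathbb E\Big[\sum_{r>t}\Gamma_r(\lambda_r)\,\Big|\,a\Big].$$
Then $\Phi(\text{root},0)=\hat J_j$.

Suppose the decoder is at node $a_{t-1}$ and knows $s_{t-1}$. By the martingale property, $\Phi(a_{t-1},s_{t-1})$ is a weighted average, over the children $b$ of $a_{t-1}$, of
$$\Phi(b,s_{t-1})-\Gamma_t(\lambda(b))/m.$$
The decoder moves to a child $a_t$ maximizing this expression. In block $t$ it uses the strategies attaining (1) at $\lambda(a_t)$. Given $x^n$ and the past, the side information symbols are independent, so
$$\mathbb E\big[e^{-n\Phi(a_t,s_t)}\,\big|\,x^n,\text{past}\big]=e^{-n\Phi(a_t,s_{t-1})+n\Gamma_t(\lambda(a_t))/m}\le e^{-n\Phi(a_{t-1},s_{t-1})}.$$
On the event $s_m>D_j$ we have $\Phi(a_m,s_m)\le0$. Hence $\Pr\{s_m>D_j\mid x^n\}\le e^{-n\hat J_j}$.

The block types $Q^m$ have probability at most $e^{-n\Delta(Q^m)}$. Summing over users and over polynomially many types gives $\mathrm P_{\rm e}\le e^{-n(A-o(1))}$.

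*Knowledge of $s_{t-1}$.* A feedforward decoder computes $s_{t-1}$ directly. If $m=1$, only $s_0=0$ is needed, and the decoder is instantaneous.

Now suppose the side information is acyclic. In a completed block, consider the positions with a given value of $w^j$. The decoder knows the count of each $x$ there from $\tau_t$, and it has observed the count of each $y$. The counts of the pairs $(x,y)$ are thus edge weights on a forest with known vertex sums. Removing leaves one at a time determines them. The same strategy was used at all these positions, so the decoder can compute its distortion exactly. ∎

### C. Proof of Lemma 6

We need two lemmas, proved in Appendices A and B. The first extracts a schedule from a code. The second supplies the adaptive tilt.

**Lemma 7.** *Let $X^n$ have independent coordinates, with law $Q_t$ in block $t$. For a sequence of $(n,R)$-codes, let $W_{j,i}$ be a function of $(S^j,X^{i-1})$ with values in a fixed finite set. There are sets $\mathcal T_n\subseteq\mathcal X^n$ of probability $n^{-O(1)}$ on which the block types $\tau_t^{(n)}$ of $(X_i,W_{1,i},\dots,W_{k,i})$ are constant. Every subsequential limit of these types is a schedule for $(Q^m,R)$.*

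**Lemma 8.** *Fix $\tau^m$, $j$, $D'>0$ and $\epsilon>0$. There are maps $\ell_t:[0,\infty)\to[0,2D'/\epsilon]$ such that, for all $0=s_0\le\dots\le s_m$, with $\lambda_t=\ell_t(s_{t-1})$ and $z_t=s_t-s_{t-1}$,*
$$\sum_t\Big[\lambda_tz_t-\frac{\Gamma_j(\lambda_t;\tau_t)}m\Big]+\frac{((D'-s_m)^+)^2}{2\epsilon}\le J_j(\tau^m,D')+\sum_t\frac{z_t^2}{2\epsilon}.$$

*Choice of a user.* Take optimal codes along a subsequence attaining the $\limsup$. Fix $Q^m$ with $V:=V_m(Q^m;R,D+\delta)<\infty$. If there is none, there is nothing to prove. Fix $V'>V$ and $0<\eta<(V'-V)/4$, and set
$$\epsilon=\frac{\delta^2-\bar d^2/m}{2V'},\qquad L=\frac{2(\max_jD_j+\delta)}\epsilon.$$

Draw $X^n$ as in Lemma 7. Let $\pi_{j,i}$ be the conditional law of $X_i$ given $(S^j,X^{i-1})$. Let $W_{j,i}$ be an approximation of $\pi_{j,i}$ from a fixed finite set of laws, within $\ell_1$-distance $\eta/(L\bar d)$. Along a further subsequence, Lemma 7 gives a limiting schedule $\tau^m$. By the definition of $V$, some user $j$ has $J_j(\tau^m,D')\le V$, where $D'=D_j+\delta$. Fix this user and drop the subscript $j$ from $Y,W,\pi,d,\Lambda,\Gamma$.

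*Change of measure.* Let $U_i$ be the strategy used at time $i$. It is a function of $(S^j,X^{i-1},Y^{i-1})$. Define a law $\tilde P$ by drawing $X^n$ as above and then generating the $Y_i$ in order. In block $t$, with $\lambda_t=\ell_t(s_{t-1})$ from Lemma 8, the law of $Y_i$ is
$$P_j(y|X_i)\exp\{\lambda_td(X_i,U_i(y))-\Lambda(\lambda_t;X_i,U_i)\}.\tag{5}$$
The normalized log-likelihood ratio due to these tilts is
$$Z=\sum_t\lambda_tz_t-\frac1n\sum_t\sum_{i\in\text{block }t}\Lambda(\lambda_t;X_i,U_i).$$
Since $\tilde{\mathbb E}e^{-nZ}=1$, we have $\tilde P\{Z<-\eta\}\le e^{-n\eta}$.

The kernels generating $Y^{i-1}$ depend on $X^n$ only through $(S^j,X^{i-1})$. Therefore, under $\tilde P$, the law of $X_i$ given $(S^j,X^{i-1},Y^{i-1})$ is still $\pi_i$.

Let $u^*(w,\lambda)$ minimize $\langle w,\Lambda(\lambda;\cdot,u)\rangle$, and for $i$ in block $t$ put
$$\xi_i=\Lambda(\lambda_t;X_i,U_i)-\Lambda(\lambda_t;X_i,u^*(W_i,\lambda_t)).$$
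We have $|\xi_i|\le L\bar d$. Its conditional mean given $(S^j,X^{i-1},Y^{i-1})$ is at least $-L\bar d\|\pi_i-W_i\|_1\ge-\eta$. By Azuma's inequality, $\frac1n\sum_i\xi_i\ge-2\eta$ except with exponentially small probability. Thus the event
$$\mathcal G=\Big\{X^n\in\mathcal T_n,\ Z\ge-\eta,\ \frac1n\sum_i\xi_i\ge-2\eta\Big\}$$
has $\tilde P$-probability $n^{-O(1)}$.

*Excess distortion on $\mathcal G$.* Within a block, $u^*(W_i,\lambda_t)$ depends on $i$ only through $W_i$. By (1) and (2), on $\mathcal T_n$ and for large $n$,
$$\frac mn\sum_{i\in\text{block }t}\Lambda(\lambda_t;X_i,u^*(W_i,\lambda_t))\ge\Gamma(\lambda_t;\tau_t^{(n)})\ge\Gamma(\lambda_t;\tau_t)-\eta.$$
Since $z_t\le\bar d/m$, Lemma 8 shows that on $\mathcal G$
$$Z+\frac{((D'-s_m)^+)^2}{2\epsilon}\le V+\frac{\bar d^2}{2\epsilon m}+3\eta<\frac{\delta^2}{2\epsilon}-\eta.$$
As $Z\ge-\eta$, this gives $s_m>D'-\delta=D_j$. It also gives $Z\le\delta^2/(2\epsilon)$.

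On $\mathcal T_n$, the normalized log-likelihood ratio of the source is $\Delta(Q^m)+o(1)$. Returning to the true law,
$$\mathrm P_{\rm e}\ge\tilde P(\mathcal G)\exp\Big\{-n\Big(\Delta(Q^m)+\frac{V'}{1-\bar d^2/(m\delta^2)}+o(1)\Big)\Big\}.$$
Letting $V'\downarrow V$ and optimizing $Q^m$ proves the first claim.

*Instantaneous decoders.* Apply Lemma 7 with $m=1$ and $W_{j,i}=\phi_{j,i}(S^j,\cdot)$, and choose $\tau$ and $j$ as before. The smooth convex function $A(\lambda)=\mathbb E_\tau\Lambda_j(\lambda;X,W_j)$ is at least $\Gamma_j(\lambda;\tau)$. Hence $\lambda D'-A(\lambda)\le V$ for all $\lambda\ge0$, which implies $A'(\infty)\ge D'$.

If $A'(0)>D_j$, take $\lambda=0$. Otherwise take $\lambda$ with $A'(\lambda)=D_j+\delta/2$. Use this constant tilt in (5). Given $x^n\in\mathcal T_n$, the $Y_i$ are independent. By Chebyshev's inequality, the distortion converges in probability to $A'(\lambda)>D_j$, and $Z$ converges to $\lambda A'(\lambda)-A(\lambda)\le V$. The same change of measure gives the bound $\mathrm{KL}(Q_1\|P)+V$. ∎

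## V. Proof of the Bounds on the Gain from Memory (Theorem 3)

### A. Proof of Claim (i)

By Theorem 2 and (4), it suffices to show that
$$V_m(Q,\dots,Q;R,D)\le2k\,V_1(Q;R,D).\tag{6}$$
Take a schedule for $(Q,\dots,Q)$ and martingales $(\lambda_{j,t})_t$ whose values are all at least $z>0$.

We first reduce to $2k$ blocks. Associate with block $t$ the point of $\mathbb R^{2k}$ with coordinates
$$I_{\tau_t}(X;W^j)\quad\text{and}\quad\mathbb E[\lambda_{j,t}D_j-\Gamma_j(\lambda_{j,t};\tau_t)],\qquad j\in[k].$$
Starting from the average of these points, raise the last $k$ coordinates equally for as long as the point stays in their convex hull. The resulting point lies in a face of dimension at most $2k-1$. By Carathéodory's theorem, it is a convex combination of $N\le2k$ of the points, with positive weights $\theta_t$. Sums below run over these $N$ indices.

Let $T\sim\theta$ be independent of $X$, use $\tau_T$, and include $T$ in $W_1$. The resulting law $\tau$ meets the rate constraints, and $\Gamma_j(\lambda;\tau)=\sum_t\theta_t\Gamma_j(\lambda;\tau_t)$.

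Next we find one multiplier for each user. Fix $j$ and put $f_t(\lambda)=\theta_t[\lambda D_j-\Gamma_j(\lambda;\tau_t)]$. Then $\sum_t\mathbb Ef_t(\lambda_{j,t})\ge z$, and the $\lambda_{j,t}$ have a common mean $\bar\lambda>0$. Let $b_t$ be the maximum of $(f_t(\lambda)-z/N)/\lambda$ over the positive values of $\lambda_{j,t}$, attained at $l_t$. Then $f_t(\lambda_{j,t})\le z/N+b_t\lambda_{j,t}$ almost surely. Taking expectations and summing gives $\sum_tb_t\ge0$.

Let $l=\min_tl_t$. By (2), $f_t(\lambda)/\lambda$ is nonincreasing, so
$$lD_j-\Gamma_j(l;\tau)=\sum_tf_t(l)\ge\sum_t\frac l{l_t}f_t(l_t)=l\sum_tb_t+\frac zN\sum_t\frac l{l_t}\ge\frac z{2k}.$$
This holds for each $j$, which proves (6). ∎

### B. Proof of Claim (ii)

Let $N=2k$. We construct a problem whose constraints force each of $N$ modes to be used about equally often. In each mode, user $k$ may place a favorable bet, and the stakes of different modes are widely separated. An instantaneous decoder is exposed to the largest stake it plays. A causal decoder can play the modes in order of increasing stake and stop after a win, so that it fails only after $N$ losses.

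Fix a small $\gamma>0$. Constants in $O(\cdot)$ depend only on $k$. Put
$$a_p=\gamma^{N+3-p}\quad(0\le p\le N),\qquad\sigma=\gamma a_0.$$
We then choose $K$ large, and finally $q>0$ small.

*Source.* With probability $1/2$, $X$ is a special symbol $*$. Otherwise $X=(X[1],\dots,X[N])$ consists of $N$ independent uniform strings of $3k+1$ bits. For $j<k$, $Y_j$ is constant. If $X\ne*$, then $Y_k=0$. If $X=*$, then $Y_k=0$ with probability $q$, and $Y_k=1$ otherwise. This side information is acyclic.

*Distortions.* A reproduction of user $j$ consists of a mode $p\in[N]$ and a binary word $w$ of length $L_{j,p}=2k+j+1\{p=j\}$. User $k$ also outputs a bet $\beta\in\{0,1\}$. Let $b_j(*,p,w)=0$, and for $x\ne*$ let
$$b_j(x,p,w)=1\{p=k+j\}+K\cdot1\{w\text{ is not a prefix of }x[p]\}.$$
Set $d_j=b_j$ for $j<k$, and
$$d_k=1+b_k+\beta\cdot\begin{cases}-e\,a_p,&x\ne*,\\ a_p/q,&x=*,\end{cases}$$
where $e$ is Euler's number. For small $\gamma$ this is nonnegative.

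*Operating point.* Take
$$R_j=\frac{\log2}2\Big(2k+j+\frac1N+\sigma\Big),\qquad D_j=\frac1{2N}+\frac\sigma2\ \ (j<k),\qquad D_k=1+\frac1{2N}-a_0.$$

**Lemma 9.** *For small $\gamma$, with $K$ large and $q$ small enough,*
$$F_N(R,D)\ge\frac q2(1-O(\gamma)),\qquad F_1^\downarrow(R,D)\le\frac q{2N}(1+O(\gamma)).$$

The proof is in Appendix C. By Theorem 2, $E^{\rm c}\ge F_N$ and $E^{\rm ins}=F_1^\downarrow<\infty$. Claim (i) gives $E^{\rm ins}>0$. The ratio is at least $2k(1-O(\gamma))$, and $\gamma$ is arbitrarily small. ∎

## VI. Proof of the Exponent near the Rate-Distortion Curve (Theorem 4)

Put $c_\lambda(x,u)=\Lambda(\lambda;x,u)/\lambda$ for $\lambda>0$, and $c_0(x,u)=\mathbb E[d(x,u(Y))\mid X=x]$. By Jensen's inequality and Hoeffding's lemma,
$$c_0\le c_\lambda\le c_0+\lambda\bar d^2/8.\tag{7}$$
Let $\mathsf D_\lambda(Q,R)$ be the distortion-rate function of the source $Q$ under the distortion measure $c_\lambda$. It is continuous in $(Q,R)$ for $R>0$. By (1),
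$$V_1(Q;R,D)=\sup_{\lambda\ge0}\lambda\,(D-\mathsf D_\lambda(Q,R)).$$

**Lemma 10.** *There are $\lambda_0>0$ and a neighborhood of $(P,R_0)$, both independent of $m$, with the following property. For $(Q,R)$ in the neighborhood and any schedule for $((Q,\dots,Q),R)$, every multiplier martingale of mean $\lambda\in(0,\lambda_0]$ has value at most $\lambda(D-\mathsf D_\lambda(Q,R))$.*

The proof is in Appendix D.

We have $\mathsf D_{\lambda_0}(P,R_0)>D_0$. Otherwise, by (7), a minimizer for $c_{\lambda_0}$ would also be a minimizer for $c_0$, with $c_{\lambda_0}=c_0$ on its support. Equality in Jensen's inequality would then contradict the variance assumption. By continuity, $D<\mathsf D_{\lambda_0}(Q,R)$ near $(P,R_0,D_0)$.

Consider a martingale of mean $\lambda>\lambda_0$ and value $v$. By (2), multiplying it by $\lambda_0/\lambda$ gives a martingale of value at least $(\lambda_0/\lambda)v$. By Lemma 10 this value is negative, so $v<0$. Hence, near $(P,R_0,D_0)$ and for every $m$,
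$$V_m(Q,\dots,Q;R,D)\le V_1(Q;R,D)\le\lambda_0(D-\mathsf D_0(Q,R))^+.$$

Taking $Q=P$ shows that $F_1(R,D)\to0$ as $(R,D)\to(R_0,D_0)$. For nearby $(R,D)$, the infimum defining $F_1$ can therefore be restricted to the above neighborhood of $P$. It follows that $F_m\le F_1$ for all $m$. Thus $F=F_1$ near $(R_0,D_0)$, and Theorem 2 completes the proof. ∎

## VII. Conclusion

Past side information does not change the rate-distortion region of causal successive refinement, but it can multiply the excess-distortion exponent by nearly $2k$, and never by more. The decoders that achieve this gain track their accumulated distortion and adjust their risk accordingly. With feedforward or acyclic side information they can track it exactly, and formula (4) gives the exponent.

Two questions remain. When the support graph has cycles, a causal decoder in general has only partial knowledge of its distortion, and we do not know its exact exponent. It would also be useful to extend Theorem 4 to several users.

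## Appendix

### A. Proof of Lemma 7

There are polynomially many tuples of block types. Let $\mathcal T_n$ be the set of sequences giving the most probable tuple, and abbreviate $\tau_t=\tau_t^{(n)}$.

Fix $j$ and a value $s^j$ of the messages. The auxiliary symbols $w_i^j=(w_{1,i},\dots,w_{j,i})$ are then functions of $x^{i-1}$. Hence $\prod_t\prod_{i\in\text{block }t}\tau_t(x_i|w_i^j)$ is a probability distribution on $\mathcal X^n$, with undefined values chosen arbitrarily. It gives mass $\exp\{-\frac nm\sum_tH_{\tau_t}(X|W^j)\}$ to each member of $\mathcal T_n$ encoded as $s^j$. Therefore
$$|\mathcal T_n|\le\exp\Big\{nR_j+\frac nm\sum_tH_{\tau_t}(X|W^j)\Big\}.$$
Each member of $\mathcal T_n$ has probability $\exp\{-\frac nm\sum_t[H_{\tau_t}(X)+\mathrm{KL}(\tau_{t,X}\|Q_t)]\}$. Since $\mathcal T_n$ has probability $n^{-O(1)}$,
$$\frac1m\sum_t\big[I_{\tau_t}(X;W^j)+\mathrm{KL}(\tau_{t,X}\|Q_t)\big]\le R_j+o(1).$$
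The probability of $\mathcal T_n$ is also at most $\exp\{-\frac nm\sum_t\mathrm{KL}(\tau_{t,X}\|Q_t)\}$, so $\tau_{t,X}\to Q_t$. Continuity of mutual information finishes the proof. ∎

### B. Proof of Lemma 8

Write $\Gamma_t=\Gamma_j(\cdot;\tau_t)$. Let $\Psi_m=0$. For $t<m$, let $\Psi_t(\lambda)$ be the infimum of $\frac1m\sum_{r>t}\mathbb E\,\Gamma_r(\lambda_r)$ over multiplier martingales $(\lambda_{t+1},\dots,\lambda_m)$ of mean $\lambda$.

A mixture of martingales is a martingale, so $\Psi_t$ is convex. Since $0\le\Psi_t(\lambda)\le\lambda\bar d$, it is also continuous. Prefixing the constant $\lambda$ to a martingale of mean $\lambda$ gives
$$\Psi_{t-1}(\lambda)\le\Gamma_t(\lambda)/m+\Psi_t(\lambda).\tag{8}$$

For $s\ge0$ define
$$v_t(s)=\max_{\lambda\ge0}\big[\lambda(D'-s)-\Psi_t(\lambda)-\epsilon\lambda^2/2\big],$$
and let $\ell=\ell_t(s)$ be the maximizer. The bracket is zero at $\lambda=0$ and negative for $\lambda>2D'/\epsilon$, so $\ell\le2D'/\epsilon$. By strong concavity, the bracket is at most $v_t(s)-\epsilon(\lambda-\ell)^2/2$. Subtracting $\lambda z$ and maximizing gives
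$$v_t(s+z)\le v_t(s)-\ell z+z^2/(2\epsilon).$$
By (8), $v_t(s)-\Gamma_t(\ell)/m\le v_{t-1}(s)$. Together these yield
$$v_t(s_t)+\lambda_tz_t-\Gamma_t(\lambda_t)/m\le v_{t-1}(s_{t-1})+z_t^2/(2\epsilon).$$
Sum over $t$, and use $v_m(s)=((D'-s)^+)^2/(2\epsilon)$ and $v_0(0)\le\sup_\lambda[\lambda D'-\Psi_0(\lambda)]=J_j(\tau^m,D')$. ∎

### C. Proof of Lemma 9

*1) Lower bound on $F_N$.* In block $t\in[N]$, let $W_j$ consist of the mode $t$ and the first $L_{j,t}$ bits of $X[t]$. When $X=*$, use an independent uniform string in place of $X[t]$. The lengths $L_{j,t}$ are nondecreasing in $j$, so under $P$ we have $I(X;W^j)=\frac12L_{j,t}\log2$. Averaged over $t$, the rates are strictly below $R_j$, and the mean of $b_j$ is $1/(2N)$.

By continuity there is $\rho>0$, independent of $q$, such that the following hold whenever all $\|Q_t-P\|_1\le\rho$:

- these test channels form a schedule;
- for $j<k$ the mean of $b_j$ is below $D_j$, so $J_j=\infty$;
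- the mean of $b_k$ is at most $1/(2N)+a_0$;
- $Q_t(*)\le\frac12+\gamma$ for all $t$.

For any other $Q^N$, Pinsker's inequality gives $\Delta(Q^N)\ge\rho^2/(2N)$, which exceeds $q$ when $q$ is small. So it suffices to bound $J_k$ in the first case.

Start a martingale in an *active* state with $\lambda_1=q/a_1$. From an active state, with probability $1-\gamma$ multiply by $\gamma$ and remain active. Otherwise multiply by $(1-\gamma+\gamma^2)/\gamma$ and stay constant thereafter. The mean factor is one. The martingale is active at time $t$ with probability at least $(1-\gamma)^N$, and then $\lambda_t=q/a_t$.

Never betting shows that $\Gamma_k(\lambda;\tau_t)\le\lambda(1+\mathbb E_{\tau_t}b_k)$ for all $\lambda$. At $\lambda=q/a_t$, betting exactly when $Y_k=0$ lowers this bound by
$$qe(1-Q_t(*))-Q_t(*)\log(1-q+qe)\ge q\big[e-(2e-1)Q_t(*)\big]\ge q\big(\tfrac12-5\gamma\big).$$
Consequently
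$$J_k\ge-2a_0\frac q{a_1}+q(1-\gamma)^N\big(\tfrac12-5\gamma\big)=\frac q2(1-O(\gamma)).$$

*2) Upper bound on $F_1^\downarrow$.* We bound $V_1(P;R+\sigma/4,D+\sigma/4)$. Consider a feasible $\tau$ with all $J_j>0$, and a multiplier $\lambda=q\nu$ for user $k$ with value $J>0$.

For $j<k$, let $(p_j,w_j)$ be the distortion-minimizing reproduction given $W^j$. Since $J_j>0$, we have $2\mathbb Eb_j\le1/N+2\sigma$. Let $(p_k,w_k,\beta)=u(0)$, where $u$ attains (1) given $W^k$. Put $B=1\{X=*\}$ and
$$\alpha_p=\Pr\{p_k=p,\beta=1,B=0\},\qquad\alpha_p'=\Pr\{p_k=p,\beta=1,B=1\}.$$
With $\psi(z)=q^{-1}\log(1-q+qe^z)$, we have $\Lambda_k(\lambda;*,u)\ge\lambda+\beta q\psi(\nu a_{p_k})$. Thus
$$\frac Jq\le\nu\Big(\frac1{2N}-\frac{a_0}2-\mathbb Eb_k\Big)+\sum_p\big[e\nu a_p\alpha_p-\alpha_p'\psi(\nu a_p)\big].\tag{9}$$
In particular, $J>0$ gives $2\mathbb Eb_k\le1/N+e\gamma^3$.

*The modes are forced.* For small $\gamma$ we now have $2\mathbb Eb_j\le1$ for every $j$. Given $B=0$, the probability that some $w_j$ is a wrong prefix is therefore at most $k/K$. Let $C_j$ be the number of distinct source bits specified by the first $j$ reproductions. For $K$ large, depending only on $k$ and $\gamma$, Fano's inequality gives
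$$I(X;W^j\mid B=0)\ge(\mathbb E[C_j\mid B=0]-\sigma)\log2.$$
Since $I(X;W^j)=I(B;W^j)+\frac12I(X;W^j\mid B=0)$, the rate constraints imply
$$\mathbb E[C_j\mid B=0]+2I(B;W^j)\le2k+j+1/N+3\sigma.$$

Define
$$\theta_p=\Pr\{p_k=p\mid B=0\},\qquad\mu=\Pr\{p_1,\dots,p_k\text{ are not all equal}\mid B=0\},\qquad\iota=I(B;W^k).$$
Always $C_j\ge L_{j,p_j}$, and $C_k\ge L_{k,p_k}+2k$ when the modes are not all equal. The rate and distortion bounds therefore give
$$\theta_j-\mu\le\tfrac1N+3\sigma,\qquad\theta_{k+j}-\mu\le\tfrac1N+2\sigma\qquad(j<k),$$
$$\theta_k+2k\mu+2\iota\le\tfrac1N+3\sigma,\qquad\theta_N\le2\mathbb Eb_k.\tag{10}$$
Add these $N$ inequalities and use $3N\sigma\le a_0$. The result is $\mathbb Eb_k\ge\frac1{2N}-\frac{a_0}2+\mu+\iota$. Then (9) becomes
$$J/q\le-\nu(\mu+\iota)+\sum_p\big[e\nu a_p\alpha_p-\alpha_p'\psi(\nu a_p)\big].\tag{11}$$
Since $J>0$, we get $\mu\le e\gamma^3/2$. By (10), $\alpha_p\le\theta_p/2\le\frac1{2N}+O(\gamma^3)$ for every $p$.

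*Only one stake contributes.* By data processing and Pinsker's inequality,
$$\iota\ge\sum_p\frac{(\alpha_p-\alpha_p')^2}{2(\alpha_p+\alpha_p')},$$
with $0/0=0$. If $\alpha_p'\le(1-\gamma)\alpha_p$, the $p$-th term is at least $\gamma^2\alpha_p/4\ge ea_p\alpha_p$. It then cancels the gain of mode $p$ in (11). For the other modes, $\alpha_p'>(1-\gamma)\alpha_p$. Hence
$$J/q\le\sum_p\alpha_p\,G(\nu a_p)^+,\qquad G(z)=ez-(1-\gamma)\psi(z).$$

The function $G$ is concave, with $G(0)=0$ and $G(z)\le ez$. As $q\to0$, $\psi(z)\to e^z-1$ uniformly on $[0,2]$. For small $q$, therefore, $G(z)\le ez-e^z+1+8\gamma$ on $[0,2]$. This gives $G\le1+8\gamma$ there and $G(2)<0$. By concavity, $G<0$ on $[2,\infty)$.

Among the modes with $\nu a_p<2$, the largest has $G^+\le1+8\gamma$. The values of $G^+$ at the others sum to at most $2e(\gamma+\gamma^2+\cdots)$. Thus $J\le\frac q{2N}(1+O(\gamma))$. ∎

### D. Proof of Lemma 10

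The idea is that the posteriors of an optimal test channel stay away from ties between different strategies.

*An enlarged reproduction alphabet.* Let $u_{t,w}(\lambda')$ attain (1) for $\tau_t$ at $\lambda'$, and define
$$\kappa_{t,w}(x)=\lambda^{-1}\mathbb E\,\Lambda(\lambda_t;x,u_{t,w}(\lambda_t)).$$
Let $\mathcal K\subseteq[0,\bar d]^{\mathcal X}$ consist of these vectors and all $c_\lambda(\cdot,u)$. Each $\kappa\in\mathcal K$ has the form
$$\kappa=\lambda^{-1}\mathbb E\,\Lambda(\lambda';\cdot,U),\qquad\mathbb E\lambda'=\lambda,\tag{12}$$
for some random pair $(\lambda',U)$.

Regard $\mathcal K$ as a finite reproduction alphabet with distortion $\kappa(x)$ and distortion-rate function $\mathsf D_{\mathcal K}$. Time sharing over $t$ shows that the value of the martingale is at most $\lambda(D-\mathsf D_{\mathcal K}(Q,R))$. It remains to prove $\mathsf D_{\mathcal K}(Q,R)\ge\mathsf D_\lambda(Q,R)$.

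*A uniform gap.* By (12), each $\kappa$ dominates a convex combination of the vectors $c_0(\cdot,u)$. With (7), this gives $\mathsf D_0\le\mathsf D_{\mathcal K}\le\mathsf D_0+\lambda\bar d^2/8$.

Let $-1/s$ be a subgradient of the convex function $\mathsf D_{\mathcal K}(Q,\cdot)$ at $R$. Comparison with chords gives
$$\mathsf D_0(Q,R)-\mathsf D_0(Q,R+1)-\lambda\bar d^2/8\le1/s\le\bar d/R.$$
Since $D_0>\mathsf D(\infty)$, convexity gives $\mathsf D(R_0+1)<D_0$. So for $(Q,R)$ near $(P,R_0)$ and $\lambda$ small, $s$ stays in a fixed compact subset of $(0,\infty)$.

An optimal test channel minimizes $I+s\,\mathbb E\kappa(X)$. Let $r$ be its output law, and let $\pi$ be the posterior of $X$ given a letter $\kappa$ with $r(\kappa)>0$. The optimality conditions [18, Section 2.5] state that
$$\pi(x)=\frac{Q(x)e^{-s\kappa(x)}}{\sum_{\kappa'}r(\kappa')e^{-s\kappa'(x)}},\qquad\big\langle\pi,e^{-s(\kappa'-\kappa)}\big\rangle\le1\quad\text{for all }\kappa'\in\mathcal K.$$
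The first relation gives $\pi(x)\ge Q(x)e^{-s\bar d}$. In the second, use $e^{-z}\ge1-z+e^{-s\bar d}z^2/2$ for $|z|\le s\bar d$. We obtain
$$\langle\pi,\kappa'-\kappa\rangle\ge C\|\kappa'-\kappa\|_2^2\qquad(\kappa'\in\mathcal K),\tag{13}$$
with $C>0$ independent of $Q,R,\lambda$ and $\mathcal K$.

*Nearly optimal strategies are equivalent.* Let $u^*$ minimize $\langle\pi,c_0(\cdot,u)\rangle$, with minimum $h$. For a constant $g>0$, call $u$ *good* if $\langle\pi,c_0(\cdot,u)\rangle\le h+g$. Since $\langle\pi,\kappa\rangle\ge h$, (7) and (13) give
$$C\|c_\lambda(\cdot,u)-\kappa\|_2^2\le g+\lambda\bar d^2/8$$
for every good $u$. There are finitely many vectors $c_0(\cdot,u)$. We can therefore fix $g$ small, and then $\lambda_0\le4g/\bar d^2$ small, so that all good strategies have the same vector $c_0(\cdot,u)$.

The quantity $\langle\pi,c_0(\cdot,u)\rangle$ is a sum over $y$ of terms depending only on $u(y)$, and $u^*$ minimizes each term. If $u$ is good, so is the strategy obtained from $u^*$ by substituting $u(y)$ at a single $y$. Equality of the two vectors $c_0$ gives
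$$P_1(y|x)\big[d(x,u(y))-d(x,u^*(y))\big]=0\qquad\text{for all }x,y.$$
Hence every good $u$ has $\Lambda(\cdot;\cdot,u)=\Lambda(\cdot;\cdot,u^*)$.

*A supporting line.* Let $A(\lambda')=\langle\pi,\Lambda(\lambda';\cdot,u^*)\rangle$, and let $T$ be its tangent line at $\lambda$. Then $T(0)\le0$. Since $A'(0)=h$ and $A''\le\bar d^2/4$, the slope of $T$ is at most $h+g$.

For good $u$, we have $\langle\pi,\Lambda(\lambda';\cdot,u)\rangle=A(\lambda')\ge T(\lambda')$. For any other $u$, we have $\langle\pi,\Lambda(\lambda';\cdot,u)\rangle\ge\lambda'(h+g)\ge T(\lambda')$. By (12),
$$\lambda\langle\pi,\kappa\rangle\ge\mathbb E\,T(\lambda')=A(\lambda)=\lambda\langle\pi,c_\lambda(\cdot,u^*)\rangle.$$
Replacing each used letter $\kappa$ by its $u^*$ thus increases neither the distortion nor the mutual information. This proves $\mathsf D_\lambda(Q,R)\le\mathsf D_{\mathcal K}(Q,R)$. ∎
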